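\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Hel}{\operatorname{Hel}^2}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Imax}{I^{\max}}
\newcommand{\Iunif}{I^{\mathrm{unif}}}

\title{Sharp thresholds on the number of subsequence reads for optimal and random codes by counting the resolvable parameters of the $k$-deck}
\author{Claude}
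\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The $k$-deck of a word lists the multiplicities of its subsequences of length
$k$. We ask how much of a stored word is retained when the decoder sees only
$N$ independent samples from this list. Fix the alphabet size $q$, let the word
have length $n$, let $\log n\ll k\le n^{o(1)}$, and put $N=n^{\alpha\log_q n}$.
We prove that the largest mutual information between the word and the samples is
$n^{\sqrt\alpha+o(1)}$ symbols for $0<\alpha\le1$, and $(1-o(1))n$ symbols for
$\alpha>1$. For a uniformly random word we also find the exact exponent. Its
threshold is not $1$ but
\[
  \alpha_q=\int_0^1\inf_{0<y<1}\frac{2s+(1-s)y}{\mathrm h_q(y)}\,ds>1,
\]
where $\mathrm h_q$ is the $q$-ary entropy function. Thus, at every fixed rate in
$(0,1)$, uniformly random codes need the number of reads of the best codes raised
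to the power $\alpha_q+o(1)$.

We also obtain a zero--one law for the deletion channel with $N$ traces. If the
retention probability $p$ tends to $0$ and $N=(1/p)^{\alpha\log_q(1/p)}$, the
capacity is $p^{1-\sqrt\alpha+o(1)}$ for $0<\alpha\le1$ and tends to $1$ for
$\alpha>1$.
\end{abstract}

\section{Introduction}

\subsection{A readout with finitely many reads}

Let $\cA$ be an alphabet of fixed size $q\ge2$. For words $X$ and $u$, let $X_u$
count the occurrences of $u$ as a subsequence of $X$. The vector
$(X_u)_{|u|=k}$ is the \emph{$k$-deck} of $X$. Nilforoushan and Parvaresh
\cite{np} use it as a model of the readout in DNA storage, and measure the
capacity of that readout by the number of distinct $k$-decks.

That count assumes that the deck is known exactly. A sequencer returns only
finitely many reads, so two decks can be told apart only if they differ by more
than the sampling error. We study the capacity under this restriction, in two
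standard forms. Logarithms and entropies are to base $q$ throughout.

\begin{definition}[Reads]
A \emph{read} of $X\in\cA^n$ is the subsequence at a uniformly random set of $k$
positions. Consider the mutual information between $X$ and $N$ independent
reads. We write $\Imax(n,k,N)$ for its maximum over all distributions of $X$,
and $\Iunif(n,k,N)$ for its value when $X$ is uniform.
\end{definition}

\begin{definition}[Traces]
A \emph{trace} of $X$ is the subsequence obtained by keeping each letter
independently with probability $p$. The capacity $C_{q,N}(p)\in[0,1]$ is the
supremum of the rates of codes that can be decoded from $N$ independent traces,
with error probability tending to $0$ as the length grows.
\end{definition}

\subsection{Resolvable parameters: the idea}\label{sec:idea}

The following heuristic explains the answers. By \cite{np}, the independent
parameters at level $d$ of a deck are counted by Lyndon words, so there are
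roughly $q^d$ of them. To address $q$ times as many places in the word, a
pattern therefore needs one more letter. The letter that selects a piece of
relative length $q^{-j}$ multiplies the signal by about $q^{-j}$. A pattern that
selects one of $q^r$ places thus has amplitude
\[
  q^{-1}q^{-2}\cdots q^{-r}\approx q^{-r^2/2}.
\]
Since $N$ reads resolve amplitudes down to $N^{-1/2}$, about $q^{\sqrt{\log N}}$
parameters should be resolvable.

In a uniformly random word, the letter frequencies in a piece of length
$n^{1-s}$ differ from $1/q$ by only about $n^{-(1-s)/2}$. A letter of the
pattern that measures such a deviation pays this extra factor. If a fraction
$y$ of the letters do so, the average cost of a letter is $n^{-s-(1-s)y/2}$,
and each letter multiplies the number of patterns by $q^{\mathrm h_q(y)}$, where
\[
  \mathrm h_q(y)=y\log(q-1)-y\log y-(1-y)\log(1-y).
\]
Optimizing $y$ at each scale leads to
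\begin{equation}\label{eq:G}
  G_q(s)=\inf_{0<y<1}\frac{2s+(1-s)y}{\mathrm h_q(y)},\qquad
  F_q(\gamma)=\int_0^\gamma G_q(s)\,ds,\qquad \alpha_q=F_q(1).
\end{equation}
The function $G_q$ is nondecreasing and bounded on $[0,1]$. Since
$\mathrm h_q\le1$ and $\mathrm h_q(y)\to0$ as $y\to0$, we have $G_q(s)>2s$ for
$0<s<1$. Hence $\alpha_q>1$. Numerically, $\alpha_2\approx1.21$ and
$\alpha_4\approx1.31$.

The main difficulty is to attain these counts at rate one. The letters used for
addressing are then surrounded by unknown data, and the deck is a nonlinear
function of that data. Our main tool is a splitting rule. Suppose that a randomly
chosen marker is placed between two words. Then the deck of the concatenation
determines the decks of both words, up to a small amount of entropy and a
controlled loss of precision.

\subsection{Prior work}

Reconstruction from exact decks is studied in \cite{manvel,dudik}, and the number
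of exact decks for fixed $k$ in \cite{chrisnata,np}. These works do not involve
sampling error.

For one trace, Mitzenmacher and Drinea \cite{md} proved $C_{2,1}(p)\ge p/9$.
Comparison with the erasure channel gives $C_{q,N}(p)\le Np$. Haeupler and
Mitzenmacher \cite{hm} treated several traces as $p\to1$. Coded trace
reconstruction was formulated by Cheraghchi, Gabrys, Milenkovic and Ribeiro
\cite{cgmr}. The closest result to ours is that of Brakensiek, Li and Spang
\cite{bls}. For fixed $p$ they bound, in terms of $\eps$, the number of traces
needed for rate $1-\eps$. We determine the dependence on $p$, to first order in
the exponent.

For worst-case words, Burudgunte, Paul Valiant and Wang \cite{bvw} showed that
$\exp(p^{-7/3}(\log n)^{O(1)})$ traces suffice, and \cite{oai} shows that
$n^{\Omega(\log\log n)}$ traces are needed for fixed $p$. Worst-case lower bounds
do not by themselves limit the capacity, because a code can avoid hard pairs.
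Uniformly random codes with a single trace are studied in \cite{jp,cubic}. Their
rate is of order $p^3$, so they are already far from optimal in that setting.

Several ingredients below have earlier sources. Lemma~\ref{lem:cover} is the
covering bound of Yang and Barron \cite{yb}. Lemma~\ref{lem:record} is a
multiscale form of describing a path by truncated signatures on subintervals;
see \cite{fpl}. Lemma~\ref{lem:erasure} uses the chain-rule proof of Shearer's
inequality \cite{cgfs}. Lemma~\ref{lem:short} is a moment-matrix argument like
the decoder for Reed--Muller codes in \cite{ssv}. Section~\ref{sec:markers} uses
Thue--Morse doubling, as in \cite{manvel}, and cancellation by pigeonhole, as in
\cite{dudik}. Buffers between blocks are used as in \cite{cgmr,bls}.

\subsection{Contributions}

In (C1)--(C3), $n\to\infty$, $k/\log n\to\infty$, $k=n^{o(1)}$ and
$\log N\sim\alpha\log^2n$, with $\alpha>0$ fixed.
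\begin{itemize}
\item[(C1)] $\Imax=n^{\sqrt\alpha+o(1)}$ for $\alpha\le1$, and $\Imax=(1-o(1))n$
for $\alpha>1$ (Theorem~\ref{thm:reads}(a)).
\item[(C2)] $\Iunif=n^{\gamma+o(1)}$ when $\alpha=F_q(\gamma)$ with
$0<\gamma\le1$, and $\Iunif=(1-o(1))n$ for $\alpha>\alpha_q$
(Theorem~\ref{thm:reads}(b)).
\item[(C3)] At every fixed rate in $(0,1)$, the threshold for reliable decoding
is $\alpha=1$ for the best codes and $\alpha=\alpha_q$ for uniformly random codes
(Corollary~\ref{cor:codes}).
\item[(C4)] For every $\eps>0$, all $N\ge N_0(q,\eps)$ and all $0<p<1$,
\[
  \min\bigl\{1-\eps,\ p\,q^{(1-\eps)\sqrt{\log N}}\bigr\}\le C_{q,N}(p)\le
  p\,q^{(1+\eps)\sqrt{\log N}}
\]
(Theorem~\ref{thm:traces}).
\end{itemize}
These results are information-theoretic. We make no claim about efficient
encoding or decoding.

\subsection{Organization}

Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:upper} proves the
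upper bounds. Section~\ref{sec:split} proves the splitting rule, and
Section~\ref{sec:markers} constructs the markers it needs. These two sections do
not use Section~\ref{sec:upper}. Section~\ref{sec:lower} completes the proofs.

\section{Preliminaries}\label{sec:prelim}

Implied constants may depend on $q$ and on quantities declared fixed. We use real
series $f=\sum_{u\in\cA^*}f_u\,u$ in noncommuting letters, with the
submultiplicative norm $\|f\|=\sum_u|f_u|<\infty$. The \emph{order} of $f$ is the
least degree in which it has a nonzero term. We write $[f,g]=fg-gf$.

\begin{definition}[Deck series]
For $X=X_1\cdots X_n$ and $t>0$, put
\[
  M_t(X)=(1+tX_1)\cdots(1+tX_n)=\sum_u X_u\,t^{|u|}\,u .
\]
\end{definition}

We have $M_t(XX')=M_t(X)M_t(X')$, and the part of $M_t(X)$ of degree $j$ has norm
at most $(tn)^j/j!$. The words of length at most $n$ have at most
\begin{equation}\label{eq:count}
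  (n+1)^{2dq^d}
\end{equation}
different lists $(X_u)_{|u|\le d}$. We call such a list the \emph{deck up to
level $d$}.

\begin{example}
The words $0110$ and $1001$ have the same deck up to level $2$. The first term of
$M_t(0110)-M_t(1001)$ is $t^3\bigl([[0,1],0]+[[0,1],1]\bigr)$. Our markers will
likewise be words whose series first differ by an iterated bracket.
\end{example}

A random variable $\cO$ \emph{determines $f$ up to degree $d$ within $\eps$} if
there is a function $\hat f$ of $\cO$ such that the terms of $\hat f-f$ of degree
at most $d$ always have total norm at most $\eps$.

The law of a trace of $X\in\cA^n$ is $P_X(u)=X_u\,p^{|u|}(1-p)^{n-|u|}$. Put
$\Hel(P,Q)=\sum_u\bigl(\sqrt{P(u)}-\sqrt{Q(u)}\bigr)^2$. Each summand is at most
$|P(u)-Q(u)|$, and also at most $(P(u)-Q(u))^2/P(u)$. The quantity $\Hel$ is the
square of a metric, is subadditive over product measures, and does not increase
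under maps.

\section{The Upper Bounds}\label{sec:upper}

\subsection{The counting principle}

In this section $\cY$ denotes $N\ge2$ independent traces of $X$. If $X$ is cut
into blocks and the block boundaries are revealed in every trace, the channel
becomes memoryless. Hence $I(X;\cY)$ is at most the sum of the corresponding
informations of the blocks. It suffices to treat blocks with $pn\le1/(2q)$.

\begin{lemma}\label{lem:cover}
Let $X$ be a random word of length $n$, with $pn\le1/(2q)$. Let $\mathcal Q$ be a
finite family of laws such that every possible $P_X$ has $\Hel(P_X,Q)\le1/N$ for
some $Q\in\mathcal Q$. Then $I(X;\cY)\le\log|\mathcal Q|+O(\log N)$.
\end{lemma}

\begin{proof}
The law $Q_0(u)=\frac12(2q)^{-|u|}$ satisfies $P_X\le2Q_0$. Put
$\tilde Q=(1-1/N)Q+Q_0/N$. For the $Q$ chosen for $X$, we have $P_X\le2N\tilde Q$
and $\Hel(P_X,\tilde Q)\le6/N$. For $0\le x\le2N$,
\[
  x\ln x-x+1\le O(\log N)\,(\sqrt x-1)^2 .
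\]
So the relative entropy $D(P_X\|\tilde Q)$ is $O(N^{-1}\log N)$. Finally,
$I(X;\cY)$ is at most the largest relative entropy of $P_X^{\otimes N}$ with
respect to the uniform mixture of the laws $\tilde Q^{\otimes N}$.
\end{proof}

\subsection{Arbitrary words}

\textbf{Idea.} We record about $q^r$ numbers at each of $r$ scales. This fixes
the deck to precision $q^{-r^2/2}$. To obtain the square of this precision in
$\Hel$, we first cut the word into a few pieces in which no pattern is
abnormally rare.

\begin{lemma}[Decks at all scales]\label{lem:record}
For integers $r,n\ge1$, the words of length at most $n$ can be divided into
$\exp\bigl(O(r^2q^r\log(n+1))\bigr)$ classes with the following property. Two
words $X,X'$ in one class have the same letter counts $n_a$, and
\[
  \sum_u\frac{|X_u-X'_u|}{\prod_i n_{u_i}}\le q^{-r^2/2+O(r)},
\]
where $u$ ranges over the words in the letters that occur in $X$.
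\end{lemma}

\begin{proof}
Give each occurrence of $a$ the weight $1/n_a$, so that $X$ has weight at most
$q$. A word of weight at most $w$ can be cut greedily into $q$ factors of weight
at most $w/q$, with at most one letter between consecutive factors. Empty factors
are allowed. Repeating this gives a $q$-ary tree of depth $r$, whose nodes at
depth $j$ have weight at most $q^{1-j}$. Record the counts $n_a$, all separating
letters, and the deck up to level $r-j$ of each node at depth $j$. By
\eqref{eq:count}, the number of records is as stated.

Let $X,X'$ have the same record, and put
$\|f\|_\lambda=\sum_u|f_u|\lambda^{|u|}/\prod_in_{u_i}$. A word $Y$ of weight $w$
has $\|M_1(Y)\|_\lambda\le e^{\lambda w}$. Let $\delta_j$ be the maximum of
$\|M_1(Y)-M_1(Y')\|_{q^j}$ over corresponding nodes $Y,Y'$ at depth $j$. Then
$\delta_r\le2e^q$. For $j<r$, replacing the children one at a time gives
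\[
  \|M_1(Y)-M_1(Y')\|_{q^{j+1}}\le q\,e^{2q^2}\delta_{j+1}.
\]
This difference has order greater than $r-j$. Therefore
$\delta_j\le e^{2q^2}q^{-(r-j)}\delta_{j+1}$, and $\delta_0\le q^{-r^2/2+O(r)}$.
\end{proof}

\begin{proposition}\label{prop:upper}
As $N\to\infty$, uniformly in $p$, $n$ and the distribution of $X\in\cA^n$,
\[
  I(X;\cY)\le(pn+1)\,q^{(1+o(1))\sqrt{\log N}} .
\]
\end{proposition}

\begin{proof}
If $p>1/(2q)$, use $I\le n$. Otherwise cut $X$ into $O(pn+1)$ blocks, so that we
may assume $pn\le1/(2q)$. We construct a family $\mathcal Q$ with
$\log|\mathcal Q|\le q^{r+O(\log^2r)}$ that approximates every $P_X$ within
$\Hel\le q^{-r^2+O(r)}$. Lemma~\ref{lem:cover}, with $r=\sqrt{\log N}+O(1)$, then
finishes the proof.

\emph{Step 1: we may assume $p\ge q^{-2r^2}/2$.} Otherwise put
$h=\lfloor q^{-2r^2}/p\rfloor$ and $p'=hp$. Divide the occurrences of each letter
into consecutive groups of $h$, with fewer than $h$ left over. Let $X'$ consist
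of the first member of each group. Then $p'|X'|\le pn$.

We couple a $p$-trace of $X$ with a $p'$-trace of $X'$. There are at most $1/p'$
groups. The number of survivors in a group can be made equal to the survival
indicator of its letter in $X'$, except with probability $O(p'^2)$. Some leftover
letter survives with probability at most $qp'$. The first member of a group lies
in the span of at most $q-1$ other groups, so at most $q/p'$ pairs of groups have
overlapping spans. Both groups of such a pair have a survivor with probability at
most $p'^2$. If none of these events occurs, the traces are equal. So the two
laws are within $\Hel=O(p')$, and we may replace $(X,p)$ by $(X',p')$. Now
$\log(n+1)=O(r^2)$.

\emph{Step 2: balanced words.} Put $K=r^3$. The \emph{mass} of a letter $a$ in a
word $Y$ is $\lambda_a=pY_a$. Call $Y$ \emph{balanced} if it can be cut into $K$
factors, in each of which every letter $a$ has mass at least $\lambda_a^2$. Let
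$Y$ be a balanced factor of $X$. For $|u|\le K$, placing the $i$th letter of $u$
in the $i$th factor shows that $P_Y(u)\ge\frac12\prod_i\lambda_{u_i}^2$. If $Y'$
is in the class of $Y$ from Lemma~\ref{lem:record}, it follows that
\[
  \frac{(P_Y(u)-P_{Y'}(u))^2}{P_Y(u)}\le
  2\Bigl(\frac{Y_u-Y'_u}{\prod_iY_{u_i}}\Bigr)^2
\]
for all such $u$ in the letters of $Y$. A trace is longer than $K$ with
probability at most $2^{-K}$. Hence $\Hel(P_Y,P_{Y'})\le q^{-r^2+O(r)}$.

\emph{Step 3: cutting into balanced words.} Suppose that $Y$ is not balanced.
Repeatedly remove the shortest prefix in which every $a$ has mass at least
$\lambda_a^2$. This stops after fewer than $K$ removals. Detach the last letter
of each removed prefix. We have then written $Y$ as a product of at most $2K$
factors. Each is a single letter, or gives some letter $a$ a mass below
$\lambda_a^2$.

Apply this recursively to $X$, stopping at balanced words and single letters.
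Masses start below $1/2$, never increase, and are at least $p$ when nonzero. So
the mass of a given letter can be squared only $O(\log r)$ times along a branch.
Thus $X$ is a product of $(2K)^{O(\log r)}=q^{O(\log^2r)}$ balanced words and
single letters. Replace each of them by a fixed representative of its class, and
let $\mathcal Q$ consist of the trace laws of all resulting products.
Lemma~\ref{lem:record} bounds $|\mathcal Q|$. Step 2 and subadditivity bound the
error.
\end{proof}

\subsection{Uniformly random words}

Write $\cA=\{a_1,\dots,a_q\}$. For random words we use the basis
\begin{equation}\label{eq:basis}
  e_0=\frac1q(a_1+\cdots+a_q),\qquad e_i=a_i-a_q\quad(1\le i<q).
\end{equation}
A letter $a$ equals $e_0+\sum_{i\ge1}(\mathbf 1_{a=a_i}-1/q)\,e_i$. For
$u\in\{0,\dots,q-1\}^*$ put $e_u=e_{u_1}e_{u_2}\cdots$, and let $\nu(u)$ be the
number of nonzero entries of $u$.

\begin{proposition}\label{prop:upperunif}
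Fix $0<\gamma\le1$ and $\alpha<F_q(\gamma)$. Let $X$ be uniform on $\cA^n$, with
$pn\le1/(2q)$ and $\log N\le(\alpha+o(1))\log^2n$. Then
$I(X;\cY)\le n^{\gamma+o(1)}$.
\end{proposition}

\begin{proof}
Put $\kappa=\log n$ and $t=\kappa^{3/2}/n$.

\emph{Step 1: typical words.} For a factor $E$ of $X$, expand the coefficient of
$e_u$ in $M_1(E)$ according to the positions of the nonzero entries of $u$. This
gives at most $|E|^{\nu(u)}$ orthogonal terms, each at most $|E|^{|u|-\nu(u)}$ in
absolute value. By Markov's inequality, with probability $1-O(n^{-2})$ all these
coefficients, for all $E$ and $u$, are at most
\begin{equation}\label{eq:typical}
  n^2q^{|u|}\,|E|^{|u|-\nu(u)/2}
\end{equation}
in absolute value. With probability $1-O(n^{-2})$ we also have
$X_v\ge(n/(2q|v|))^{|v|}$ for all $v\in\cA^*$ with $1\le|v|\le\kappa^3$. To see
this, cut $X$ into $|v|$ nearly equal factors and use Hoeffding's inequality.
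Call $X$ \emph{typical} if both statements hold. Atypical words contribute $O(1)$
to the information. For typical $X,X'$, the second statement gives
\begin{equation}\label{eq:heltyp}
  \Hel(P_X,P_{X'})\le\|M_t(X)-M_t(X')\|^2+2^{1-\kappa^3}.
\end{equation}

\emph{Step 2: the record.} Fix a large integer $J$. Put $\eta=\gamma/J$,
$s_j=j\eta$ and $g_j=G_q(s_j)/2$. Cut the positions into nested intervals, so
that at depth $j\le J$ there are $O(n^{s_j})$ intervals, each of length at most
$\lceil n^{1-s_j}\rceil$. For $1\le j\le J$ define the cost
\[
  c_j(u)=s_j|u|+(1-s_j)\nu(u)/2 .
\]
If $E$ lies in an interval of depth $j$, then by \eqref{eq:typical} the
coefficient of $e_u$ in $M_t(E)$ is at most $n^{2+o(1)|u|-c_j(u)}$.

Put $A_J=0$ and $\Phi_J=\tilde\Phi_J=c_J$. For $j=J-1,\dots,1$ put
\[
  A_j=A_{j+1}+\eta\kappa g_j,\qquad
  \tilde\Phi_j(u)=\min_{u=vu'v'}\bigl(c_j(vv')+\Phi_{j+1}(u')\bigr).
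\]
If $\tilde\Phi_j(u)<A_j$, we record the coefficient of $e_u$ for every interval
of depth $j$, and set $\Phi_j(u)=\infty$. Otherwise we set
$\Phi_j(u)=\tilde\Phi_j(u)$. Note that $\Phi_j\ge A_j$ and
$\tilde\Phi_j(u)\ge\eta|u|$.

\emph{Step 3: the size of the record.} We claim that, for $A\ge0$,
\begin{equation}\label{eq:few}
  \#\{u:\tilde\Phi_j(u)\le A\}\le(A+2)^{O(1)}\,q^{(J-j)\eta\kappa+(A-A_j)/g_j}.
\end{equation}
There are at most $q^{l\,\mathrm h_q(y)}$ words $u$ with $|u|=l$ and $\nu(u)=yl$.
By \eqref{eq:G}, this is at most $q^{c_j(u)/g_j}$. So at most
$(A+2)^{O(1)}q^{A/g_j}$ pairs $(v,v')$ have $c_j(vv')\le A$. This proves the case
$j=J$.

For the induction, group the words $u'$ according to the unit interval
$[A',A'+1)$ that contains $\Phi_{j+1}(u')$, where $A'-A_{j+1}$ is a nonnegative
integer. Since $g_{j+1}\ge g_j$, each group contributes at most
\[
  (A+2)^{O(1)}\,q^{(J-j-1)\eta\kappa+(A'-A_{j+1})/g_j}\;q^{(A-A')/g_j}.
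\]
Summing over $A'$ gives \eqref{eq:few}.

Taking $A=A_j$ shows that $n^{\gamma+o(1)}$ coefficients are recorded in total.
Each has degree $O(\kappa)$, and so takes at most $q^{O(\kappa^2)}$ values. The
logarithm of the number of records is therefore at most $n^{\gamma+o(1)}$.

\emph{Step 4: its precision.} Let $X,X'$ be typical words with the same record.
For an interval of depth $j$, let $D$ be the difference of their series $M_t$ on
that interval. Replacing children one at a time writes $D$ as a sum of $O(n)$
terms $M_t(E)D'M_t(E')$. Here $D'$ is the difference on a child, and $E,E'$ are
factors of $X$ or $X'$ inside the interval. By downward induction on $j$, the
coefficient of $e_u$ in $D$ is at most $n^{O(1)+o(1)|u|-\Phi_j(u)}$.

We sum over $u$, using \eqref{eq:few}, $\|e_u\|\le2^{|u|}$ and
$|u|\le\Phi_1(u)/\eta$. At depth $1$ this gives $\|D\|\le n^{-(1-o(1))A_1}$.
Passing to the whole word costs a factor $O(n)e^{tn}=q^{o(\kappa^2)}$. By
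\eqref{eq:heltyp},
\[
  \Hel(P_X,P_{X'})\le q^{-(1-o(1))\,2\kappa A_1},\qquad
  2\kappa A_1=\kappa^2\sum_{j=1}^{J-1}\eta\,G_q(s_j).
\]
For large $J$ the last sum exceeds $\alpha$. Now apply Lemma~\ref{lem:cover},
with one typical word for each record.
\end{proof}

\section{A Splitting Rule for Decks}\label{sec:split}

\subsection{Markers}

From now on $n$ is large, $\kappa=\log n$, and $b$ is a prime with
$\kappa^{1/10}\le b\le2\kappa^{1/10}$. Put
\[
  \sigma=\kappa/\sqrt b,\qquad t=q^{-\sigma}/n,\qquad M=M_t,\qquad
  \Lambda=q^{b^2}.
\]
We will use that $\log\kappa\ll b$ and $b^8\ll\sigma\ll\kappa\ll\sigma b$. Every
word $X$ of length at most $n$ has $M(X)^{\pm1}=1+O(q^{-\sigma})$.

\begin{definition}[Marker system]\label{def:marker}
Words $c_0,\dots,c_m$ of equal length form a \emph{marker system of size $m$} if
\[
  M(c_\tau)-M(c_0)=\lambda_\tau(w_\tau+\rho_\tau)\qquad(1\le\tau\le m)
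\]
for some real \emph{amplitudes} $\lambda_\tau$, where
\begin{enumerate}
\item[(i)] $w_\tau$ is homogeneous of degree $b$, and $\|w_\tau\|\le\Lambda$;
\item[(ii)] there are linear functionals $\phi_\tau$ in degree $b$, of norm at
most $\Lambda$, with $\phi_\tau(w_{\tau'})=\mathbf 1_{\tau=\tau'}$;
\item[(iii)] $\rho_\tau$ has order at least $b$, and $\|\rho_\tau\|\le\Lambda^{-3}$.
\end{enumerate}
The system has \emph{strength} $\omega\le1$ if
$\omega\le|\lambda_\tau|\le q^\kappa\omega$ for all $\tau$. Note that $m\le q^b$.
\end{definition}

\subsection{Filling in erased coordinates}

\begin{lemma}[Erasure]\label{lem:erasure}
Let $\Omega$ be a random variable with at most $q^\Gamma$ values, and let
$z=z(\Omega)\in\mathbb R^D$. Let $\tau$ be uniform on $\{1,\dots,m\}$ and
independent of $\Omega$. Let $J_1,\dots,J_m$ be sets of coordinates, with each
coordinate in at most two of them. Suppose that $\cO$ determines $\tau$, and
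determines each $z_i$ with $i\notin J_\tau$ within $\eta>0$. Then there is a
function $\hat z$ of $\Omega$ alone such that
\[
  \|\hat z-z\|_\infty\le2mD\eta,\qquad H(\hat z\mid\cO)\le3\Gamma/m+1 .
\]
\end{lemma}

\begin{proof}
Let $\hat z$ be $z$ rounded down to a grid of spacing $2mD\eta$. By averaging,
the offset of the grid can be fixed so that, with probability at least $1-1/m$,
no $z_i$ is within $\eta$ of a grid point. On that event $\cO$ gives the
coordinates of $\hat z$ outside $J_\tau$ exactly. By Fano's inequality, their
entropy given $\cO$ is at most $\Gamma/m+1$. For the other coordinates,
independence and the chain rule give
\[
  H(\hat z_{J_\tau}\mid\hat z_{J_\tau^c},\tau)
  \le\frac1m\sum_{l=1}^m\sum_{i\in J_l}H(\hat z_i\mid\hat z_1,\dots,\hat z_{i-1})
  \le\frac2mH(\hat z)\le\frac{2\Gamma}m.\qedhere
\]
\end{proof}

\subsection{The splitting rule}

\textbf{Idea.} To first order, replacing $c_0$ by $c_\tau$ in $Uc_0V$ changes
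only the coordinates that begin or end with $w_\tau$. For random $\tau$, this is
a light erasure of $M(Uc_0V)$, and Lemma~\ref{lem:erasure} fills it in.
Subtracting the result from $M(Uc_\tau V)$ exposes $U$ and $V$ on the two sides
of $w_\tau$. Iteration removes the second-order error.

\begin{lemma}[Splitting rule]\label{lem:split}
Fix a marker system of size $m$ and strength $\omega$. Let $(U,V)$ be a random
pair of words with at most $q^\Gamma$ values. Let $\tau$ be uniform on
$\{1,\dots,m\}$ and independent of $(U,V)$, and suppose that $|Uc_\tau V|\le n$.
Let $b\le d=O(\kappa)$ and $\eps\ge q^{-\kappa^3}$.

Suppose that $\cO$ determines $\tau$, and determines $M(Uc_\tau V)$ up to degree
$d+b$ within $\omega\eps$. Then there is a random variable $\mathcal K$, the
\emph{advice}, that determines $M(U)$ and $M(V)$ up to degree $d$ within
$q^{O(\kappa)}\eps$, and satisfies
\[
  H(\mathcal K\mid\cO)\le\kappa\bigl(\Gamma/m+q^{2b}\bigr).
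\]
\end{lemma}

\begin{proof}
\emph{Step 1: straightening the markers.} Put $\Delta_i=w_i+\rho_i$. Let
$\partial_i$ be the linear map that sends a word $vv'$ with $|v|=b$ to
$\phi_i(v)v'$, and sends shorter words to $0$. Define
\[
  T_Lf=f+\sum_{i=1}^m\rho_i\,\partial_if,\qquad
  \Pi_i^Lf=w_i\,\partial_if\quad(1\le i\le m),\qquad
  \Pi_0^L=\mathrm{id}-\sum_{i=1}^m\Pi_i^L .
\]
Define $\partial_i^R$, $T_R$ and $\Pi_i^R$ in the same way at the right end of a
word.

We have $\|T_L-\mathrm{id}\|\le1/2$, so $T_L$ has an inverse of norm at most $2$.
Neither $T_L$ nor its inverse lowers the order. Moreover $T_L(w_if)=\Delta_if$
for all $f$, and $T_L(fg)=(T_Lf)g$ when $f$ has order at least $b$. The mirror
statements hold for $T_R$. So if $T=T_LT_R$ and $\xi,\xi'$ have order at least
$b$, then
\begin{equation}\label{eq:straight}
  T^{-1}(\xi\Delta_\tau+\Delta_\tau\xi')=(T_L^{-1}\xi)\,w_\tau+w_\tau\,(T_R^{-1}\xi').
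\end{equation}
Also $\Pi_i^L(w_\tau f)=0$ and $\Pi_i^R(fw_\tau)=0$ for all $i\ne\tau$, including
$i=0$. In degrees at least $2b$, the left and right projections commute.

\emph{Step 2: one round.} Suppose that the advice so far determines polynomials
$A,B$ of degree at most $d$ with three properties. They are functions of $(U,V)$
alone. They agree with $M(U),M(V)$ in degrees below $b$. And they are within
$\delta\le q^{-\sigma b}$ of $M(U),M(V)$ up to degree $d$.

Write $M(U)=A(1+\xi)$ and $M(V)=(1+\xi')B$. Then $\xi,\xi'$ have order at least
$b$, and norm $O(\delta)$ up to degree $d$. We have
\[
  A^{-1}M(Uc_\tau V)B^{-1}-\lambda_\tau\Delta_\tau
  =A^{-1}M(Uc_0V)B^{-1}+\lambda_\tau(\xi\Delta_\tau+\Delta_\tau\xi')
   +\lambda_\tau\,\xi\Delta_\tau\xi' .
\]
Put $Z=T^{-1}\bigl(A^{-1}M(Uc_0V)B^{-1}\bigr)$, $f=T_L^{-1}\xi$ and
$g=T_R^{-1}\xi'$. All three are functions of $(U,V)$. By \eqref{eq:straight},
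$\cO$ and the advice determine
\begin{equation}\label{eq:observed}
  Z+\lambda_\tau(fw_\tau+w_\tau g)
\end{equation}
up to degree $d+b$ within $q^{O(\kappa)}\omega(\eps+\delta^2)$.

Let $z$ list the coefficients of $\Pi_i^L\Pi_{i'}^RZ$, for $0\le i,i'\le m$, in
degrees $2b,\dots,d+b$. It has $q^{O(\kappa)}$ coordinates. Those with
$i,i'\ne\tau$ can be read approximately from \eqref{eq:observed}. Apply
Lemma~\ref{lem:erasure} with $\Omega=(U,V)$, where $J_l$ consists of the
coordinates with $i=l$ or $i'=l$. Add $\hat z$ to the advice. Summing over $i,i'$
approximates $Z$ in these degrees. Subtracting from \eqref{eq:observed}, we know
$fw_\tau+w_\tau g$ up to degree $d+b$ within $q^{O(\kappa)}(\eps+\delta^2)$.

For $i\ne\tau$ we have $\Pi_i^L\partial_\tau^R(fw_\tau+w_\tau g)=\Pi_i^Lf$. Apply
Lemma~\ref{lem:erasure} to the coefficients of $(\Pi_i^Lf)_{0\le i\le m}$ in
degrees $b,\dots,d$. This gives an approximation $\hat f$ of $f$ that has order
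at least $b$ and is a function of $(U,V)$. Obtain $\hat g$ symmetrically. The
truncations of $A(1+T_L\hat f)$ and $(1+T_R\hat g)B$ can now replace $A$ and $B$,
with error
\[
  \delta'=q^{O(\kappa)}(\eps+\delta^2).
\]
The round adds at most $9\Gamma/m+3$ to the entropy of the advice given $\cO$.

\emph{Step 3: iteration.} Start with the parts of $M(U)$ and $M(V)$ of degree
below $b$. By \eqref{eq:count} their entropy is at most $q^{2b}$, and they give
$\delta=q^{-\sigma b}$. Since $\sigma b\gg\kappa$, each round gives
$\delta'\le\max\{q^{O(\kappa)}\eps,\delta^{3/2}\}$. So $O(\log\kappa)$ rounds
suffice.
\end{proof}

\subsection{Splitting down to short words}

\begin{lemma}\label{lem:short}
Let $X$ be uniform on $\cA^\ell$, where $\ell\ge2$, and let
$j=\lceil3\log\ell\rceil$. The entropy of $X$ given its deck up to level $2j+1$
is at most $1$.
\end{lemma}

\begin{proof}
Let $v_i$ be $M_1(X_1\cdots X_i)$ truncated at degree $j$. We first show that
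$v_0,\dots,v_{\ell-1}$ are linearly independent with probability at least
$1-1/\ell$. For $i\le j$, the vector $v_i$ has higher degree than its
predecessors. For $i>j$, condition on $P=X_1\cdots X_{i-j}$, and consider the
linear map sending $f$ to the degree-$j$ part of $M_1(P)^{-1}f$. It kills
$v_{i-j},\dots,v_{i-1}$, and sends $v_i$ to a uniformly random word of length
$j$. It sends the earlier vectors into a fixed subspace of dimension less than
$\ell$, which contains fewer than $\ell$ words. So $v_i$ is in the span of its
predecessors with probability at most $\ell q^{-j}\le\ell^{-2}$.

By the product rule for subsequence counts (\cite{cfl}; see
\cite[Section~3]{np}), the product of two coordinates of $v_i$ is a fixed linear
combination of the counts $(X_1\cdots X_i)_w$ with $|w|\le2j$. Summing such a
count over all $i$ with $X_{i+1}=a$ gives $X_{wa}$. Hence the deck up to level
$2j+1$ determines the matrix $\sum_{i:X_{i+1}=a}v_iv_i^{\mathsf T}$. The range of
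this matrix is the span of the $v_i$ with $X_{i+1}=a$.

Suppose that another word has the same deck, and first differs from $X$ by having
$a$ in position $i+1$. Then $v_i$ lies in this range although $X_{i+1}\ne a$, so
the vectors are dependent. Thus $X$ shares its deck with another word with
probability at most $1/\ell$, and the lemma follows.
\end{proof}

\begin{definition}[Tower]
A \emph{tower} is a random word of length $n$ built on a rooted tree of depth
$S$ as follows. Each leaf is a word $XE$, where $E$ is fixed and $X$ is uniform
on $\cA^{\ell_0}$, with $q^{3b}\le\ell_0\le q^{b^8}$. A node at depth $j<S$, with
children $W_1,\dots,W_{R_j}$, is the word
\[
  W_1\,c^{1}_{\tau_1}\,W_2\,c^{2}_{\tau_2}\cdots W_{R_j}\,c^{R_j}_{\tau_{R_j}} .
\]
Here each $c^i$ is a fixed marker system of size $m_j$ and strength $\omega_j$,
each $\tau_i$ is uniform on $\{1,\dots,m_j\}$, and $2\le R_j\le m_j/\kappa^4$.
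All random choices are independent. The \emph{message} is the list of the words
$X$ at the leaves. We write $L$ for its total length.
\end{definition}

\begin{proposition}\label{prop:tower}
Fix $c>0$. Let $W$ be a tower with $Sb=O(\kappa)$ and
$\prod_j\omega_j\ge q^{-O(\kappa^2)}$. Let $\cY$ be the output of a channel with
input $W$. Suppose that $M(W)$ can be estimated from $\cY$ up to degree
$Sb+7b^8$, with expected error at most $q^{-c\kappa^2}\prod_j\omega_j$. Then
$I(W;\cY)\ge(1-o(1))L$.
\end{proposition}

\begin{proof}
We show that the message has entropy $o(L)$ given $\cY$ and all marker indices.
The estimate is within $\eps_0=\kappa q^{-c\kappa^2}\prod_j\omega_j$, except with
probability $1/\kappa$. As a first piece of advice, reveal whether the exception
occurred, and if so reveal the message. This costs at most $1+L/\kappa$.

Put $d_j=(S-j)b+7b^8$. Suppose that the series of every node at depth $j$ is
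determined up to degree $d_j$ within $\eps_j$. Consider one such node, whose part
of the message has length $L'$. It contains at most $2L'/\ell_0$ markers, so it
involves at most $q^{2L'}$ random choices. Apply Lemma~\ref{lem:split} at each of
its $R_j$ markers. Here $U$ and $V$ are the parts of the node on the two sides of
the marker, and $\cO$ is everything known so far. This is allowed because $(U,V)$
is independent of the index of that marker.

We obtain approximations of $M(U_i)$, where $U_i$ is the prefix of the node that
ends with $W_i$. Now $W_1=U_1$, and for $i\ge2$,
\[
  M(W_i)=M(c^{i-1}_{\tau_{i-1}})^{-1}M(U_{i-1})^{-1}M(U_i).
\]
So the series of the children are determined up to degree $d_{j+1}$ within
$\eps_{j+1}=q^{O(\kappa)}\eps_j/\omega_j$. Since $L'\ge R_jq^{3b}$, the advice at
this node costs at most
\[
  R_j\,\kappa\,(2L'/m_j+q^{2b})=O(L'/\kappa^3).
\]
The total over all nodes at all depths is $O(L/\kappa^2)$.

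At the leaves, $\eps_S=q^{-c\kappa^2+o(\kappa^2)}<t^{7b^8}/2$. Rounding gives the
exact deck of each leaf $XE$ up to level $7b^8$, and hence that of $X$. By
Lemma~\ref{lem:short}, the remaining entropy is at most $L/\ell_0$.
\end{proof}

\section{Lyndon Words and the Supply of Markers}\label{sec:markers}

\subsection{Independent brackets}

Let $(e_i)$ be either the letters themselves or the basis \eqref{eq:basis}. For
an index word $u$ of length $j$, put
$[u]=[\cdots[[e_{u_1},e_{u_2}],e_{u_3}]\cdots,e_{u_j}]$. Let $\mathcal U$ be a
set of index words of length $b$ that is closed under permuting positions. Let
$\mathcal L$ be the span of the brackets $[u]$ with $u\in\mathcal U$.

We use two classical facts \cite{reutenauer}. First, $\dim\mathcal L$ is the
number of Lyndon words in $\mathcal U$. This is the count of independent
parameters in \cite{np}. Since $b$ is prime, it equals the number of nonconstant
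words in $\mathcal U$ divided by $b$. Second, by the Dynkin--Specht--Wever
theorem, the map
\begin{equation}\label{eq:dsw}
  \sum_{|u|=b}f_ue_u\longmapsto\frac1b\sum_{u\in\mathcal U}f_u[u]
\end{equation}
is a projection onto $\mathcal L$.

\begin{lemma}\label{lem:brackets}
Let $m=\dim\mathcal L$. There are $u^1,\dots,u^m\in\mathcal U$ such that the
brackets $w_\tau=[u^\tau]$ satisfy (i) and (ii) of Definition~\ref{def:marker}.
\end{lemma}

\begin{proof}
Among the brackets, choose a basis of $\mathcal L$ of maximal volume. By Cramer's
rule, every $[u]$ with $u\in\mathcal U$ has coordinates in $[-1,1]$ in this
basis. Let $\phi_\tau$ be the map \eqref{eq:dsw} followed by the $\tau$th
coordinate. The change of basis between the letters and $(e_i)$ has norm
$q^{O(b)}$ in degree $b$. So $\|w_\tau\|$ and $\|\phi_\tau\|$ are at most
$q^{O(b)}\le\Lambda$.
\end{proof}

\subsection{Designed markers}

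\begin{lemma}\label{lem:designed}
For $q^{b^7}\le\ell\le n$ there is a marker system of words of length $\ell$,
with size $(q^b-q)/b$ and amplitudes $q^{-O(b^2)}(t\ell)^b$.
\end{lemma}

\begin{proof}
Use the letters as the basis, take $\mathcal U=\cA^b$, and put
$h=\lfloor\ell/(4q)^b\rfloor$. For letters $a,\bar a$ and $|u|\ge2$ define
\[
  y'_{a\bar a}=a^h\bar a^h,\qquad y_{a\bar a}=\bar a^ha^h,\qquad
  y'_{ua}=y'_u\,a^h\,y_u\,y_u\,y'_u,\qquad y_{ua}=y_u\,a^h\,y'_u\,y'_u\,y_u .
\]
Both $y_u$ and $y'_u$ have the same length, which is at most $4^{|u|}h$. We claim
that $D_u=M(y'_u)-M(y_u)$ equals $(th)^{|u|}[u]$ plus terms of higher degree.

This is clear for $|u|=2$. Replacing the four factors one at a time writes
$D_{ua}$ as a sum of four terms $\pm PD_uQ$, with signs $+,-,-,+$. The constant
terms of $P$ and $Q$ are $1$, so their contributions cancel. The signed sum of
the linear parts is $-th\,a$ for $P$ and $th\,a$ for $Q$. This proves the claim.

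Let $c_0$ be $y_{u^1}\cdots y_{u^m}$, padded to length $\ell$. Obtain $c_\tau$ by
replacing $y_{u^\tau}$ with $y'_{u^\tau}$. Then $M(c_\tau)-M(c_0)$ starts with
$(th)^bw_\tau$. Its higher terms have norm at most
$2(t\ell)^{b+1}\le(th)^bq^{O(b^2)-\sigma}$, which gives (iii).
\end{proof}

\subsection{Markers inside a random word}

\textbf{Idea.} A random word contains no long runs, so the last construction is
unavailable. Instead we couple two uniform words whose series differ by a given
bracket. To lengthen the bracket, we place many such pairs far apart and switch a
subset of them, chosen by pigeonhole so that their direct effects cancel. What
remains is their commutator with the random letters in between.

\begin{lemma}\label{lem:random}
Let $q^{b^7}\le\ell\le n$, $0<\nu<b$ and $m=\frac1b\binom b\nu(q-1)^\nu$. There
is a random tuple $(c_0,\dots,c_m)$, with each entry uniform on $\cA^\ell$, that
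with probability at least $1-m/n^2$ is a marker system with
\[
  |\lambda_\tau|=q^{\pm O(b^7)}\,(t\ell)^{b-\nu}\bigl(t\sqrt\ell\bigr)^{\nu}.
\]
\end{lemma}

\begin{proof}
Use the basis \eqref{eq:basis}. Put $K=q^{2b^2}$, $\zeta=q^{-b^4}$ and
$\ell_j=\lfloor\ell q^{-3(b-j)b^5}\rfloor$ for $1\le j\le b$. Put $x_0=t\ell$,
and $x_a=t\sqrt\ell$ for $a\ne0$. Let $u$ be an index word of length $j\le b$
with $u_1\ne0$. Call a pair of words $(Y,Y')$ \emph{good for $u$} if
\[
  M(Y')-M(Y)=\lambda([u]+\rho),\qquad \|\rho\|\le\zeta K^{10j},\qquad
  \Bigl|\log\frac{|\lambda|}{x_{u_1}\cdots x_{u_j}}\Bigr|\le4jb^6,
\]
for some real $\lambda$ and some $\rho$ of order at least $j$. This property is
symmetric in $Y$ and $Y'$. We prove the following by induction on $j$.
\begin{quote}
$(*)$ There is a coupling of two uniform words of length $\ell_j$ that is good
for $u$ with probability at least $1-n^{-2}$.
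\end{quote}
This implies the lemma. Apply Lemma~\ref{lem:brackets} to
$\mathcal U=\{u:|u|=b,\ \nu(u)=\nu\}$. The chosen brackets are nonzero, so after
swapping the first two entries if necessary, each $u^\tau$ starts with a nonzero
entry. Draw $c_0$ uniformly, and draw $c_\tau$ from the coupling for $u^\tau$
conditioned on its first word being $c_0$.

\emph{Step 1: a small success probability suffices.} Put
$h=\lfloor\ell_jq^{-2b^5}\rfloor$, so that $h\ge\ell q^{-3b^6}\ge q^{b^6}$.
Suppose that some coupling of uniform words of length $3Kh$ is, with probability
at least $\zeta^q$, good for $u$ with half the permitted bound on $\|\rho\|$.
Take $q^{b^5}$ independent copies of it. Form one word by choosing a member of
each pair with a fair coin and concatenating. Form the other by reversing the
coin at the first successful pair, if there is one. Given the pairs, both coin
sequences are uniform, so both words are uniform. Add common uniform padding up
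to length $\ell_j$. A successful pair exists with probability at least
$1-n^{-2}$. Its difference is multiplied on each side by $1+O(q^{-\sigma})$, so
the new pair is good.

\emph{Step 2: two estimates.} For a word $E$ put $\dev E=\sum_i(E_i-e_0)$. Call a
word \emph{regular} if each of its factors $E$ has $\|\dev E\|\le\kappa\sqrt{|E|}$.
By Hoeffding's inequality, a uniform word of length at most $n$ is regular except
with probability $e^{-\Omega(\kappa^2)}$. Summation by parts in the identity
\[
  M(E)-(1+te_0)^{|E|}=\sum_iM(E_1\cdots E_{i-1})\;t(E_i-e_0)\;(1+te_0)^{|E|-i}
\]
shows that, for regular $E$,
\begin{equation}\label{eq:abel}
  M(E)=(1+te_0)^{|E|}+t\dev E+O\bigl(q^{-\sigma}t\kappa\sqrt{|E|}\bigr).
\end{equation}

Next, let $E^1,E^2,\dots$ be finitely many independent uniform words of length
$h$, and let $\sum_l\beta_l^2=1$. Then $h^{-1/2}\sum_l\beta_l\dev E^l$ is a sum
of independent centred vectors of norm $O(h^{-1/2})$. Its covariance is fixed,
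and is nondegenerate on the span of $e_1,\dots,e_{q-1}$. By the multivariate
Berry--Esseen theorem \cite{bentkus}, it lies in any convex set with the Gaussian
probability, up to $O(h^{-1/2})$. Hence, for $a\ne0$,
\begin{equation}\label{eq:be}
  \Pr\Bigl[\,\Bigl\|h^{-1/2}\sum_l\beta_l\dev E^l-e_a\Bigr\|\le\zeta\Bigr]
  =\Omega(\zeta^{q-1}).
\end{equation}
For $j=1$, take two independent uniform words of length $h$, with common uniform
padding. By \eqref{eq:abel} and \eqref{eq:be}, they satisfy the hypothesis of
Step 1.

\emph{Step 3: the induction, by pigeonhole.} Let $j\ge2$ and $u=u'a$. Take
independent copies $(Y_i^0,Y_i^1)$, $1\le i\le K$, of the coupling $(*)$ for
$u'$. For $\theta\in\{0,1\}^K$ put
\[
  W_\theta=E^1\,Y_1^{\theta_1}\,E^2\,Y_2^{\theta_2}\cdots E^K\,Y_K^{\theta_K}\,E^{K+1},
\]
where the $E^l$ are independent uniform words. If $a\ne0$, then $E^1,\dots,E^K$
have length $h$. If $a=0$, their lengths are independent and uniform on
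$\{h,2h\}$. The word $E^{K+1}$ pads the total length to $3Kh$.

If $a=0$, put $\bar P_i=\bar Q_i=1$. If $a\ne0$, let $\bar P_i$ and $\bar Q_i$ be
$1+te_0$ raised to the number of letters before and after $Y_i^{\theta_i}$,
respectively. Given the pairs, consider the map sending $\theta$ to
$\sum_i\bar P_iM(Y_i^{\theta_i})\bar Q_i$, truncated at degree $b^2$. A
coefficient of degree $l$ is $(t/q)^l$ times an integer in $[0,K(qn)^l]$. So the
map has at most $\exp(O(q^{b^2}b^2\kappa))\le2^{K-1}$ values.

Permute each fibre of this map cyclically. Let $\theta$ be uniform, and let
$\theta'$ be its image. Then $\theta'$ is uniform given the pairs, and
$\theta'\ne\theta$ with probability at least $1/2$. So $(W_\theta,W_{\theta'})$
is a coupling of uniform words. The pairs, $\theta$ and $\theta'$ are independent
of the words $E^l$.

\emph{Step 4: the difference.} Suppose that all $K$ pairs are good, that
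$\theta'\ne\theta$, and that $W_\theta$ and $W_{\theta'}$ are regular. Write
\[
  D_i=M(Y_i^{\theta'_i})-M(Y_i^{\theta_i})=\lambda_i([u']+\rho_i),
\]
with $\lambda_i=0$ when $\theta_i'=\theta_i$. Put $\lambda^*=\max_i|\lambda_i|$.
Put $x=th$ if $a=0$, and $x=t\sqrt h$ otherwise. Then $\|D_i\|\le K\lambda^*$.
Also $\|D_i\|\le\zeta x$, by \eqref{eq:abel} and $\ell_{j-1}\le2hq^{-b^5}$.

Let $P_i$ and $Q_i$ be the series of the parts of $W_\theta$ before and after
$Y_i^{\theta_i}$. Then $M(W_{\theta'})-M(W_\theta)$ is $\sum_iP_iD_iQ_i$ plus
terms with at least two factors $D_i$. The latter have order at least $j$ and
total norm $O(\zeta K^3\lambda^*x)$. By the choice of $\theta'$, the series
$\sum_i\bar P_iD_i\bar Q_i$ has order greater than $b^2$. Its norm is therefore
at most $2Kq^{-\sigma b^2}\le\zeta\lambda^*x$. It follows that
$M(W_{\theta'})-M(W_\theta)$ has order at least $j$, and that
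$\|\sum_iD_i\|=O(\zeta K^2\lambda^*)$.

Let $\pi_i$ and $\pi'_i$ be the linear parts of $P_i-\bar P_i$ and
$Q_i-\bar Q_i$. They have norm $O(Kx)$. The higher parts have norm $O(\zeta Kx)$,
directly if $a=0$ and by \eqref{eq:abel} if $a\ne0$. Moreover
$\pi_i+\pi_i'=\pi+O(\zeta x)$, where $\pi$ is the corresponding linear part for
the whole of $W_\theta$. Hence
\begin{align*}
  M(W_{\theta'})-M(W_\theta)
  &=\sum_i(\pi_iD_i+D_i\pi_i')+O(\zeta K^3\lambda^*x)\\
  &=\bigl[v,[u']\bigr]+O(\zeta K^{10j-6}\lambda^*x),
  \qquad\text{where } v=\sum_i\lambda_i\pi_i .
\end{align*}

Put $\beta_l=\sum_{i\ge l}\lambda_i$, so that
$\lambda^*/2\le\max_l|\beta_l|\le K\lambda^*$. Up to an error
$O(\zeta K^2\lambda^*x)$,
\[
  v=t\sum_{l\le K}\beta_l|E^l|\;e_0\quad(a=0),\qquad
  v=t\sum_{l\le K}\beta_l\dev E^l\quad(a\ne0).
\]
Condition on the pairs and on $\theta$, but not on regularity. If $a=0$, the
coefficient of $e_0$ is at least $\lambda^*x/4$ in absolute value with
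probability at least $1/2$. This follows by varying the length that has the
largest $|\beta_l|$. If $a\ne0$, we use \eqref{eq:be}.

Now subtract the probability of irregularity. In both cases, with overall
probability at least $\zeta^q$, all the assumptions of this step hold and
\[
  v=\lambda e_a+O(\zeta K^2\lambda^*x),\qquad
  \lambda^*x/4\le|\lambda|\le2K^2\lambda^*x .
\]
Then $M(W_{\theta'})-M(W_\theta)=-\lambda\bigl([u]+O(\zeta K^{10j-6})\bigr)$.
Since $q^{-3b^6}x_a\le x\le x_a$, the amplitude is in the required range. Step 1
completes the induction.
\end{proof}

\section{The Matching Lower Bounds}\label{sec:lower}

\subsection{The configuration}

\begin{lemma}\label{lem:config}
Fix $0<\gamma\le1$ and $\eps>0$.
\begin{enumerate}
\item[(a)] There is a tower with $\prod_j\omega_j\ge q^{-(\gamma^2+\eps)\kappa^2/2}$.
\item[(b)] A uniform word of length $n$ can be generated together with side
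information so that, with probability $1-o(1)$, its conditional law is that of a
tower with $\prod_j\omega_j\ge q^{-(F_q(\gamma)+\eps)\kappa^2/2}$.
\end{enumerate}
In both cases $Sb=O(\kappa)$ and $L\ge n^{\gamma-o(1)}$. If $\gamma=1$, then
$L=(1-o(1))n$.
\end{lemma}

\begin{proof}
Nodes at depth $j$ have length $n_j=n^{1-s_j}$, where $n_0=n$. Given the size
$m_j$ chosen below, put
\[
  R_j=\lfloor m_j/\kappa^4\rfloor,\qquad
  n_{j+1}=\lfloor(1-\kappa^{-2})\,n_j/R_j\rfloor .
\]
The $R_j$ markers share the remaining positions as equally as possible, so each
has length $q^{-O(b)}n_j$. Stop at the first $S$ with
$n_S\le\max\{n^{1-\gamma},q^{b^8}\}$, and put $\ell_0=\min\{n_S,q^{b^8}\}$.

In both constructions $\log R_j=\Theta(b)$. Therefore $Sb=O(\kappa)$,
$s_S=\gamma+o(1)$ and $n_S\prod_jR_j=(1-o(1))n$. This gives the claims about $L$.
We also have $s_{j+1}-s_j=(1+o(1))\kappa^{-1}\log m_j$.

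For (a), use Lemma~\ref{lem:designed}. Then $\log m_j=(1+o(1))b$, and we may take
$\omega_j=q^{-\kappa/2}(tn_j)^b$. Thus
\[
  -\log\omega_j=b\kappa\,(s_j+o(1))=\kappa^2(s_j+o(1))(s_{j+1}-s_j).
\]
The sum over $j$ is $(\gamma^2/2+o(1))\kappa^2$.

For (b), let $G^\delta$ be defined like $G_q$, but with $y$ restricted to
$[\delta,1-\delta]$. It is continuous, and decreases to $G_q$ as $\delta\to0$.
Fix $\delta$ with $\int_0^\gamma G^\delta<F_q(\gamma)+\eps$. At depth $j$, use
Lemma~\ref{lem:random} with $\nu=\lfloor yb\rfloor$, where $y$ attains
$G^\delta(s_j)$. Then $\log m_j=(1+o(1))\,b\,\mathrm h_q(y)$, and we may take
$\omega_j=q^{-\kappa/2}(tn_j)^{b-\nu}(t\sqrt{n_j})^\nu$. Thus
\[
  -\log\omega_j=b\kappa\Bigl(s_j+\frac{(1-s_j)y}2+o(1)\Bigr)
  =\frac{\kappa^2}2\bigl(G^\delta(s_j)+o(1)\bigr)(s_{j+1}-s_j),
\]
and summing gives the bound.

Draw an independent tuple $(c_0,\dots,c_{m_j})$ at every marker position, and
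draw the words $E$ at the leaves uniformly. These form the side information. Each
inserted word $c_\tau$ is uniform, so the whole word is uniform. The sizes of all
the tuples sum to at most $n$. So all of them are marker systems with probability
at least $1-1/n$.
\end{proof}

\subsection{Reads}

\begin{theorem}\label{thm:reads}
Fix $q\ge2$ and $\alpha>0$. Let $n\to\infty$, with $k/\log n\to\infty$,
$k=n^{o(1)}$ and $\log N=(\alpha+o(1))\log^2n$.
\begin{enumerate}
\item[(a)] If $\alpha\le1$, then $\Imax(n,k,N)=n^{\sqrt\alpha+o(1)}$. If
$\alpha>1$, then $\Imax(n,k,N)=(1-o(1))n$.
\item[(b)] If $\alpha=F_q(\gamma)$ with $0<\gamma\le1$, then
$\Iunif(n,k,N)=n^{\gamma+o(1)}$. If $\alpha>\alpha_q$, then
$\Iunif(n,k,N)=(1-o(1))n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $\gamma^2$ and $F_q(\gamma)$ are continuous and strictly
increasing. So it suffices to prove upper bounds when $\alpha$ is below their
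value at $\gamma$, and lower bounds when it is above.

\emph{Upper bounds.} Take $4N$ traces with $p=2k/n$. With probability $1-o(1)$,
independently of $X$, at least $N$ of them have length at least $k$. Random
subsequences of length $k$ of the first $N$ such traces are independent reads. So
the information in the reads is at most $1+o(1)$ times that in the traces.
Proposition~\ref{prop:upper} now gives the upper bound in (a). For (b), cut $X$
into $8qk$ nearly equal blocks. Each has length $n^{1-o(1)}$, and
Proposition~\ref{prop:upperunif} applies to it.

\emph{Lower bounds.} If $Y$ is a read and $|u|\le k$, then $Y_u/\binom k{|u|}$
lies in $[0,1]$ and has mean $X_u/\binom n{|u|}$. Since
$t^{|u|}\binom n{|u|}\le1$, averaging over the reads estimates $M(X)$ up to any
degree $O(\kappa)$ with expected error
\[
  q^{O(\kappa)}N^{-1/2}=q^{-(\alpha/2+o(1))\kappa^2}.
\]
If $\alpha>\gamma^2$, apply Proposition~\ref{prop:tower} to the tower of
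Lemma~\ref{lem:config}(a), with $\eps<\alpha-\gamma^2$. If $\alpha>F_q(\gamma)$,
use Lemma~\ref{lem:config}(b) in the same way. The reads depend on the side
information only through $X$, so conditioning on it cannot increase the mutual
information.
\end{proof}

\begin{corollary}\label{cor:codes}
In the setting of Theorem~\ref{thm:reads}, fix a rate in $(0,1)$. Codes of this
rate with average error probability $o(1)$ exist if $\alpha>1$, and do not exist
if $\alpha<1$. A code of this rate with independent uniform codewords has
expected error probability $o(1)$ if $\alpha>\alpha_q$, and $1-o(1)$ if
$\alpha<\alpha_q$.
\end{corollary}

\begin{proof}
Below the thresholds the information is $o(n)$, and Fano's inequality applies.
Above them, the information density $\imath$ has mean $(1-o(1))n$. It is at most
$-\log\Pr[X]$, so $\mathbb E(\imath-n)_+=O(1)$. Hence $\imath/n\to1$ in
probability, and Shannon's random coding bound applies.
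\end{proof}

\subsection{Traces}

\begin{theorem}\label{thm:traces}
Fix $q\ge2$ and $0<\eps<1$. For all $N\ge N_0(q,\eps)$ and all $0<p<1$,
\[
  \min\bigl\{1-\eps,\ p\,q^{(1-\eps)\sqrt{\log N}}\bigr\}\le C_{q,N}(p)\le
  p\,q^{(1+\eps)\sqrt{\log N}} .
\]
In particular, let $p\to0$ and $\log N\sim\alpha\log^2(1/p)$. Then
$C_{q,N}(p)=p^{1-\sqrt\alpha+o(1)}$ if $0<\alpha\le1$, and $C_{q,N}(p)\to1$ if
$\alpha>1$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper} and Fano's inequality.
For the lower bound, put $n=\lfloor q^{(1-\eps/2)\sqrt{\log N}}\rfloor$, so that
$(1+\eps)\kappa^2\le\log N=O(\kappa^2)$. Let $W$ be the tower of
Lemma~\ref{lem:config}(a), with $\gamma=1$ and with $\eps/2$ in place of $\eps$.
Put
\[
  h=\lceil\kappa^5/(pn)\rceil,\qquad \mu=phn,\qquad \ell=\lceil hn/\kappa\rceil .
\]
Then $\kappa^5\le\mu\le N$. Let $W^{(h)}$ be $W$ with each letter repeated $h$
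times. We transmit $W$ as the \emph{block} $B=a_2^\ell\,W^{(h)}a_1^\ell$.

\emph{Step 1: one block.} Put $t'=2t/h$. For a trace $Y$ of $B$, the series
$M_{t'/p}(Y)$ has mean $M_{t'}(B)$, and
\[
  \mathbb E\|M_{t'/p}(Y)\|^2\le e^{3t'|B|}=O(1).
\]
Multiplying by the inverse series of the two buffers turns $M_{t'}(B)$ into
$M_{t'}(W^{(h)})$. The substitution $a\mapsto\bigl((1+ta)^{1/h}-1\bigr)/t'$ turns
this into $M(W)$. It does not increase norms or lower orders. So $N$ traces $\cY$
of $B$ estimate $M(W)$ up to degree $O(\kappa)$ with expected error
$q^{O(\kappa)}N^{-1/2}$. By Proposition~\ref{prop:tower},
$I_0:=I(W;\cY)\ge(1-o(1))n$, uniformly in $p$.

\emph{Step 2: finding the boundaries.} Transmit $J$ blocks, where $J\to\infty$
with all else fixed. Call a block \emph{normal} in a trace if the number of
survivors in each of its three parts is within $p\ell/10$ of its mean. By
Chernoff's bound, this fails with probability $e^{-\Omega(\kappa^3)}\le N^{-2}$.
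Suppose that two consecutive blocks are normal, and that the start of the first
is known. Its survivor number $\lfloor\mu+3p\ell/2\rfloor$ then lies in its final
buffer, and the next letter $a_2$ is the start of the second block.

With probability tending to $1$, every trace has length at most $2\mu J$ and at
most $2J/N^2$ abnormal blocks. The decoder applies the rule above, except at no
more than $4J/N^2$ boundaries in each trace, whose indices and positions it
guesses. There are $\exp(O(JN^{-2}\log N))$ guesses for each trace. So the
decoder obtains a list of at most $q^J$ joint parsings of the $N$ traces, and
with probability tending to $1$ the true parsing is on it.

\emph{Step 3: coding.} Draw $\lfloor q^{J(I_0-3)}\rfloor$ codewords, each made of
$J$ independent blocks. The decoder looks for a codeword whose information
density with some listed parsing is at least $J(I_0-1)$. The transmitted codeword
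passes this test with probability tending to $1$, by the law of large numbers.
For a fixed parsing, an independent codeword passes with probability at most
$q^{-J(I_0-1)}$. A union bound shows that the error probability tends to $0$.
Therefore
\[
  C_{q,N}(p)\ge\frac{I_0-3}{hn+2\ell}\ge\frac{1-o(1)}h
  \ge(1-o(1))\min\Bigl\{1,\frac{pn}{2\kappa^5}\Bigr\},
\]
which gives the stated bound for large $N$.
\end{proof}

\section{Conclusion}

We have determined the exponent of the information carried by finitely many short
subsequence reads, both for the best input and for a uniform input. The two
thresholds for full rate differ. For the deletion channel with many traces and
small retention probability, we have located the transition from capacity zero to
capacity one.

Above $\alpha_q$, Theorem~\ref{thm:reads}(b) leaves a uniform word with entropy
$o(n)$ given its reads. It does not recover that word exactly, because the
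splitting rule uses advice. We expect the advice to be unnecessary.

\begin{conjecture}
In the setting of Theorem~\ref{thm:reads}, if $\alpha>\alpha_q$, then a uniformly
random word can be recovered exactly from its reads with probability $1-o(1)$.
\end{conjecture}

\end{document}
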